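# On the Role of Scheduled Momentum under Cyclic Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients or data points are visited in a fixed cycle, their heterogeneity limits gradient methods to an error of order $T^{-2}$ after $T$ rounds on strongly convex problems. Momentum with a fixed factor was recently shown to have the same limit. We determine what momentum can achieve when its factor is scheduled together with the learning rate. Classical momentum attains $O(T^{-4})$, and $m$ nested buffers attain $O(T^{-2m-2})$, at the last iterate and for every cyclic order. On nonconvex problems they need $O(\varepsilon^{-2-1/(m+1)})$ rounds, where the previous bound was $O(\varepsilon^{-3})$. Both exponents are optimal over all schedules of methods with $m$ non-amplifying buffers. The strongly convex lower bound concerns horizon-free schedules, and the nonconvex one concerns the usual average squared gradient. For classical momentum and small $\varepsilon$, the nonconvex bounds match in every problem parameter.

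## 1 Introduction

Federated clients often become available in a repeating pattern, such as one time zone after another (Eichner et al. 2019; Cho et al. 2023). The same structure appears in centralized training when the data are shuffled only once. The model is pulled toward whichever clients are active, so it oscillates, and the oscillation biases its limit.

Server momentum (Hsu, Qi, and Brown 2019) is a natural remedy, since it averages over recent clients. With full participation, momentum can remove the need for any heterogeneity bound (Cheng et al. 2024). For cyclic participation, Zaccone, Karimireddy, and Masone (2025) reached a negative conclusion. With a fixed momentum factor and a constant or polynomially decaying learning rate, the error is at best of order $T^{-2}$, as it is without momentum.

How much momentum can help in this setting has nevertheless remained open, for three reasons.

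(1) *The momentum factor is held fixed.* The negative result does not cover a factor that increases to one.

(2) *Existing upper bounds show no gain for a general cycle.* Analyses of shuffling with momentum recover the momentum-free $O(\varepsilon^{-3})$ nonconvex complexity (Tran, Nguyen, and Tran-Dinh 2021; Qiu, Ma, and Milzarek 2024). Shaw and Whalley (2025) do prove a smaller bias, but they reshuffle or reverse the order between passes. A server cannot do this when availability dictates the order.

(3) *No limit is known for general schemes.* To our knowledge, no lower bound covers arbitrary schedules or several buffers.

Our starting point is a rule from the FedGM framework of Sun et al. (2024), which goes back to Liu, Gao, and Yin (2020). As the learning rate $\eta$ and momentum factor $\beta$ change, the quantity $\eta\beta/(1-\beta)$ is kept constant. Those authors use the rule to build an auxiliary sequence from which the momentum buffer disappears. We use it in the opposite direction, to build an auxiliary sequence with *one more* buffer than the algorithm has. Each buffer, including this virtual one, cancels one order of a periodic disturbance.

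With exact client gradients, the outcome is as follows.

| Method | Strongly convex: error at round $T$ | Nonconvex: rounds for accuracy $\varepsilon$ |
|---|---|---|
| Earlier results, no momentum or a fixed factor | $T^{-2}$ | $\varepsilon^{-3}$ |
| Classical momentum, best schedule | $T^{-4}$ | $\varepsilon^{-5/2}$ |
| $m$ buffers, best schedule | $T^{-2m-2}$ | $\varepsilon^{-2-1/(m+1)}$ |

Our contributions are the following.

- We prove the upper bounds in the last two rows for nested momentum. They need only Lipschitz gradients, contain no logarithmic factors, and extend to noisy gradients.
- We prove matching lower bounds. They cover heavy ball, Nesterov and quasi-hyperbolic momentum, and allow coefficients that change in every round.
- We show that logarithmically many buffers make the strongly convex round complexity polylogarithmic in the heterogeneity.

Section 2 sets up the problem and Section 3 introduces the algorithm. Sections 4 and 5 give the upper and lower bounds. Related work and all proofs are in the Appendix. The paper is theoretical and reports no experiments.

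## 2 Background: Cyclic Participation and Momentum Methods

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. In round $t=0,1,\dots$ the clients take part with weights given by a deterministic probability vector $q_t$. The server sees only the aggregate
$$g_t=\nabla F_t(x_t)+\zeta_t,\qquad F_t=\sum_{i=1}^n q_{t,i}f_i,$$
where $\zeta_t$ is sampling noise. This corresponds to one local step per round.

Participation is **$P$-cyclic** if every sequence $(q_{t,i})_t$ is periodic, with period at most $P$ and mean $1/n$. Different clients may have different periods. The basic example has $n=P$ and one client per round in a fixed order, as in the incremental gradient and shuffle-once methods.

The lower bounds apply to the following class.

**Definition 2.1.** A **momentum method of order $m\ge0$** has the form
$$v_t^{(0)}=\sum_{l=0}^{\min(m,t)} c_{t,l}\,g_{t-l},\qquad v_t^{(j)}=b_t^{(j)}v_{t-1}^{(j)}+v_t^{(j-1)}\quad(1\le j\le m),\qquad x_{t+1}=x_t-v_t^{(m)},\tag{1}$$
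with $v_{-1}^{(j)}=0$. The coefficients are deterministic scalars, the $c_{t,l}$ are arbitrary reals, and $|b_t^{(j)}|\le1$. Complex $b_t^{(j)}$ are allowed as long as the iterates are real.

The class contains the following methods.

- **Heavy ball** is the case $m=1$, $c_{t,1}=0$, $c_{t,0}\ge0$ and $b_t\in[0,1]$.
- **Quasi-hyperbolic momentum** (Ma and Yarats 2019), which includes Nesterov momentum, has order one with $b_t=\beta_t\eta_t\nu_t/(\eta_{t-1}\nu_{t-1})$. It qualifies whenever $\eta_t\nu_t$ is positive and non-increasing, as in multistage FedGM with nonzero momentum.
- **Any time-invariant rule** $s_t=As_{t-1}+\mathbf u\,g_t$, $x_{t+1}=x_t-\mathbf c^\top s_{t-1}-c_0g_t$ with $m$ buffers qualifies if $A$ has spectral radius at most one. To see this, factor the denominator of its transfer function and take the $b^{(j)}$ to be the eigenvalues of $A$.

Some restriction like $|b|\le1$ is needed. Without it, a buffer could collect a full period of gradients while the model barely moves and then be amplified. That would simulate full-batch gradient descent.

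## 3 FedNM: Federated Learning with Nested Momentum

**Algorithm 1 (FedNM).** Set $d_{-1}^{(j)}=0$. In round $t$, receive $g_t$ and compute
$$d_t^{(0)}=g_t,\qquad d_t^{(j)}=\beta_t^{(j)}d_{t-1}^{(j)}+(1-\beta_t^{(j)})\,d_t^{(j-1)}\quad(1\le j\le m),\qquad x_{t+1}=x_t-\eta_t d_t^{(m)}.$$

For $m=0$ this is the plain gradient method, and for $m=1$ it is classical server momentum. If $\eta_t>0$ is non-increasing and each $\beta_t^{(j)}<1$ is non-decreasing, FedNM has the form (1) with $v_t^{(j)}=\eta_t\prod_{l=j+1}^m(1-\beta_t^{(l)})\,d_t^{(j)}$.

Throughout, $r=m+1$. For the analysis we continue the recursion by one level and write $D_t=d_t^{(r)}$. The algorithm never computes $D_t$. We impose the FedGM rule at every level:
$$\frac{\eta_t\beta_t^{(j)}}{1-\beta_t^{(j)}}=W_j\quad\text{does not depend on }t,\qquad 1\le j\le r.\tag{2}$$
At level $r$ this gives $W_r(D_t-D_{t-1})=\eta_t(d_t^{(m)}-D_t)$. Hence
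$$z_t:=x_t+W_rD_{t-1}\qquad\text{satisfies}\qquad z_{t+1}=z_t-\eta_tD_t.\tag{3}$$
The auxiliary sequence is therefore driven by gradients that have been averaged $m+1$ times.

## 4 Scheduled FedNM and Convergence

### 4.1 Assumptions and Proposed Schedules

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, $f^*=\inf f$ is finite, and $f(x_0)-f^*\le\Delta$.

**Assumption 2 (Local variance).** Given the past, $\zeta_t$ has mean zero and second moment at most $\sigma_l^2$.

**Assumption 3 (Global variance).** For all $x$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2+B^2\|\nabla f(x)\|^2.$$

We call $f$ **$\mu$-PL** if $\|\nabla f\|^2\ge2\mu(f-f^*)$ with $0<\mu\le L$, and we set $\kappa=L/\mu$. A $\mu$-strongly convex $f$ is $\mu$-PL. For such an $f$, Assumption 3 follows from Assumption 1, with $\sigma_g^2=\frac2n\sum_i\|\nabla f_i(x^*)\|^2$ and $B^2=2\kappa^2$.

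Let $W=\frac1{4(r+2)L}$. We use two schedules.

**Harmonic schedule.** Let $\gamma=8r/\mu$ and $a=\lceil\gamma/W\rceil=\lceil32r(r+2)\kappa\rceil$. Fix an integer $\tau\ge\max\{a,\,2aP(5B)^{1/r}\}$, and set
$$\beta_t^{(j)}=\frac t{t+a+j-1},\qquad \eta_t=\begin{cases}0,&t\le\tau,\\ \gamma/t,&t>\tau.\end{cases}$$
After the warm-up of $\tau$ rounds, (2) holds with $W_j=\gamma/(a+j-1)\le W$.

**Constant schedule.** For $\delta\in(0,\frac12]$, set $\beta_t^{(j)}=1-\delta$ and $\eta_t=W\delta/(1-\delta)$. Here (2) holds with $W_j=W$.

### 4.2 Convergence Analysis

#### Strongly Convex and PL Objectives

**Theorem 4.1.** Let participation be $P$-cyclic, let Assumptions 1–3 hold, and let $f$ be $\mu$-PL. With the harmonic schedule, FedNM satisfies, for all $t\ge\tau$,
$$\mathbb E f(x_{t+1})-f^*\le 9\Delta\Big(\frac\tau t\Big)^{2m+2}+\frac{148\,\sigma_g^2}{\mu}\Big(\frac{2aP}t\Big)^{2m+2}+\frac{74\,a\,\sigma_l^2}{\mu t}.$$

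The schedule does not use the horizon, $\sigma_g$ or $\sigma_l$. When $B=0$, it does not use the period either.

**Corollary 4.2 (Convergence rates).** Suppose also that $\sigma_l=0$.

(a) If $B=0$ and $\tau=a$, classical momentum has error $O\big((\Delta+P^4\sigma_g^2/\mu)\,\kappa^4/t^4\big)$.

(b) For any $B$, take $r=\lceil\ln(3+5B+(9\Delta+148\sigma_g^2/\mu)/\varepsilon)\rceil$ and $\tau=6aP$. Then the error is at most $\varepsilon$ after $O(\kappa Pr^2)$ rounds.

**Remark 4.3 (Why scheduling helps).** An exponential average shrinks a zero-mean periodic signal by a factor of about $P(1-\beta)$. For fixed $\beta$ this changes only a constant. Under (2), $1-\beta_t$ is of the order of $\eta_t/W$, so each buffer gains a power of the learning rate. Measured in accumulated learning rate, the lag of each buffer stays at most $W$, which keeps the method stable.

#### Nonconvex Objectives

We use the standard criterion $\bar{\mathcal G}_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2$.

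**Theorem 4.4.** Let participation be $P$-cyclic and let Assumptions 1–3 hold with $B=0$. With the constant schedule, FedNM satisfies
$$\bar{\mathcal G}_T\le\frac{144\,rL\Delta}{\delta T}+48(P\delta)^{2m+2}\sigma_g^2+\frac{96\,rP^2\delta\,\sigma_g^2}T+12\,\delta\sigma_l^2.$$

**Corollary 4.5 (Round complexity).** Let $\sigma_l=0$, $P\ge2$ and $\theta=(\varepsilon/(12\sigma_g))^{1/r}$. Suppose $\varepsilon$ is small enough that $\theta\le1$ and $\theta^2\sigma_g^2\le L\Delta$. With $\delta=\theta/P$, we have $\bar{\mathcal G}_T\le\varepsilon^2$ as soon as
$$T\ge360\,(m+1)\,P\,\frac{L\Delta}{\varepsilon^2}\Big(\frac{12\sigma_g}\varepsilon\Big)^{1/(m+1)}.$$

## 5 Limits of Momentum under Arbitrary Schedules

Fix $L,\Delta,\sigma_g>0$. An **admissible instance** has $n=P$ clients, visited one per round in a fixed cycle, and satisfies Assumptions 1–3 with $B=\sigma_l=0$.

We assume $P\ge m+2$. For methods with $c_{t,l}=0$ for all $l\ge1$, such as heavy ball and FedNM, it suffices that $P\ge2$.

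**Theorem 5.1 (Strongly convex objectives).** Let $0<\mu<L$. For every momentum method of order $m$, there is an admissible instance with $\mu$-strongly convex quadratic clients on which
$$\limsup_{t\to\infty}\;t^{2m+2}\big(f(x_t)-f^*\big)>0.$$
This remains true if (1) holds only after a finite warm-up, during which $x_t-x_0$ and the buffers are fixed linear combinations of the observed gradients.

Theorem 5.1 covers FedNM with the harmonic schedule, so the optimal exponent in this class is exactly $2m+2$. In the next theorem the schedule may also depend on $T$ and $\varepsilon$.

**Theorem 5.2 (Nonconvex objectives).** Let $N=\lfloor L\Delta/(1824\varepsilon^2)\rfloor\ge1$.

(a) There is an admissible instance on which every momentum method of order $m$ with $\bar{\mathcal G}_T\le\varepsilon^2$ has
$$T\ge\frac N{36}\Big(\frac{\sigma_g}\varepsilon\Big)^{1/(m+1)}.$$

(b) Suppose $N\ge P$ and $\varepsilon\le\sigma_gP^{-4/3}$. There is an admissible instance on which every heavy-ball schedule with $\bar{\mathcal G}_T\le\varepsilon^2$ has
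$$T\ge\frac{NP}{3000}\Big(\frac{\sigma_g}\varepsilon\Big)^{1/2}.$$

Combining part (b) with Corollary 4.5 gives the following.

**Corollary 5.3 (Complexity of classical momentum).** Let $P\ge2$ and $B=\sigma_l=0$. For all sufficiently small $\varepsilon$, the worst-case number of rounds that the best heavy-ball schedule needs to reach $\bar{\mathcal G}_T\le\varepsilon^2$ is
$$\Theta\big(PL\Delta\,\sigma_g^{1/2}\varepsilon^{-5/2}\big),$$
with universal constants.

**Remark 5.4 (Scope).** The condition $P\ge m+2$ cannot be dropped in general. If $P\le m+1$, then (1) contains the incremental aggregated gradient method, which converges linearly on strongly convex sums (Gürbüzbalaban, Ozdaglar, and Parrilo 2017).

We do not claim optimal dependence on $\kappa$ or $m$, or on $P$ outside Corollary 5.3. Theorem 5.1 does not cover a schedule redesigned for each horizon. Theorem 5.2 concerns $\bar{\mathcal G}_T$ and not the best iterate. Neither covers coefficients that adapt to the observed gradients.

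## 6 Conclusion

Under cyclic participation, a fixed number of momentum buffers cannot eliminate the effect of heterogeneity, but each buffer reduces it by one further order. Keeping $\eta\beta/(1-\beta)$ constant achieves this reduction, and no schedule in the class improves the exponents under the criteria studied. Multiple local steps and adaptive coefficients are left open.

---

# Appendix

## A Organization of Appendix

Appendix B discusses related work. Appendix C proves three lemmas shared by the upper bounds, and Appendix D derives the results of Section 4 from them. Appendices E and F prove Theorems 5.1 and 5.2.

## B Related Work

### B.1 Cyclic Orders without Momentum

For a fixed order and $K$ passes, the incremental gradient method has error $\tilde O(K^{-2})$ on strongly convex sums. On nonconvex sums it needs $O(\varepsilon^{-3})$ passes (Mishchenko, Khaled, and Richtárik 2020; Liu and Zhou 2024). The first rate is tight for constant steps (Safran and Shamir 2020). Cho et al. (2023) obtain the same exponent for FedAvg under the PL condition. Emmanouilidis (2027) surveys the area.

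### B.2 Momentum and Heterogeneity

The closest negative result is that of Zaccone, Karimireddy, and Masone (2025). Our upper bounds are consistent with it, since they keep $\beta$ fixed. Our lower bounds extend their qualitative conclusion, that heterogeneity does not disappear, to a much larger class.

The closest positive result is that of Shaw and Whalley (2025). They view heavy ball as a splitting integrator with step $h$ and fixed friction, which is essentially the scaling (2). They prove a mean-square bias of $O(h^3)$ under random reshuffling, and $O(h^4)$ when each pass is followed by its reversal. The insight that this scaling raises the order of the bias is theirs. Theorem 4.1 shows that exponent four needs no reversal and gives every higher even exponent, and Theorem 5.1 shows that these exponents are optimal. Chae, Yun, and Kim (2024) also reach exponent four, using reversal, extragradient steps, anchoring and Lipschitz Hessians.

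Methods built around the exact period can do better. Examples are gradient accumulation, periodic amplification (Wang and Ji 2022), aggregated gradients (Gürbüzbalaban, Ozdaglar, and Parrilo 2017), and generalized heavy-ball momentum (Zaccone, Karimireddy, Masone, and Ciccone 2025). They either amplify an accumulated update or look back a full period, so they lie outside the class of Section 5.

### B.3 Techniques

The invariant (2) comes from Liu, Gao, and Yin (2020) and Sun et al. (2024). Fatkhullin, Tyurin, and Richtárik (2023) use two nested buffers for error feedback. Our harmonic weights are classical generalized Cesàro means. The suppression of oscillations by smooth kernels through repeated summation by parts is well known in quantization (Daubechies and DeVore 2003) and ergodic averaging (Das and Yorke 2018). The chain function in Appendix F is due to Carmon et al. (2020).

## C Lemmas for the Upper Bounds

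### C.1 The Averaging Kernels

Let $A_t^k$ be the coefficient of $X^t$ in $(1-X)^{-k}$, and set $A_t^k=0$ for $t<0$. Thus $A_t^k=\binom{t+k-1}{k-1}$ for $k\ge1$ and $t\ge0$, and
$$A_t^k-A_{t-1}^k=A_t^{k-1},\qquad\sum_sA_s^kA_{t-s}^l=A_t^{k+l}.$$

For the constant schedule we set $\tau=-1$ and extend $q_s$ periodically to $s<0$. For those $s$ we put $x_s=x_0$ and $g_s=0$, that is, $\zeta_s=-\nabla F_s(x_0)$.

Under either schedule, $d_t^{(j)}=\sum_{s\le t}w_{t,s}^{(j)}g_s$ for deterministic probability vectors satisfying
$$w_{t,s}^{(0)}=\mathbf 1_{s=t},\qquad w_t^{(j)}=\beta_t^{(j)}w_{t-1}^{(j)}+(1-\beta_t^{(j)})w_t^{(j-1)}.\tag{4}$$
Substitution in (4) verifies the formulas
$$w_{t,s}^{(j)}=\frac{A_s^aA_{t-s}^j}{A_t^{a+j}}\quad\text{(harmonic)},\qquad w_{t,s}^{(j)}=\delta^j(1-\delta)^{t-s}A_{t-s}^j\quad\text{(constant)}.$$

Write $w_t=w_t^{(r)}$. For a sequence $w$ on $\mathbb Z$, let $(\partial w)_s=w_s-w_{s-1}$. Set $\delta_t=2a/t$ for the harmonic schedule and $\delta_t=\delta$ for the constant one.

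**Lemma C.1.** For $t\ge\tau$, we have $\|\partial^rw_t\|_1\le(2\delta_t)^r$ and $\max_sw_{t,s}\le\delta_t$.

*Proof.* Under the constant schedule, $w_t$ is a shifted convolution of $r$ geometric distributions. Each has maximum $\delta$ and a first difference of $\ell_1$ norm $2\delta$. Both claims follow from Young's convolution inequality.

Under the harmonic schedule, let $u_s^{k,l}=A_s^kA_{t-s}^l$. For $k,l\ge1$,
$$(\partial u^{k,l})_s=u_s^{k-1,l}-u_{s-1}^{k,l-1}.$$
Since $a\ge r$, we may apply this $r$ times to $u^{a,r}$. The result is a signed sum of $2^r$ shifts of sequences $u^{k,l}$ with $k+l=a$, each of $\ell_1$ norm $A_t^a$. Hence
$$\|\partial^rw_t\|_1\le2^r\frac{A_t^a}{A_t^{a+r}}=2^r\prod_{j=1}^r\frac{a+j-1}{t+a+j-1}\le(2\delta_t)^r.$$
Vandermonde's identity gives $A_s^aA_{t-s}^r\le A_t^{a+r-1}$. Therefore $w_{t,s}\le\frac{a+r-1}{t+a+r-1}\le\delta_t$. ∎

**Lemma C.2.** Let $V(x)=\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|$. For every summable $w$, every $k\ge1$ and every $x$,
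$$\Big\|\sum_sw_s\big(\nabla F_s(x)-\nabla f(x)\big)\Big\|\le2(P/2)^k\,\|\partial^kw\|_1\,V(x).$$

*Proof.* A periodic zero-mean scalar sequence $u$ can be written as $u_s=U_s-U_{s+1}$, where $U$ has the same period and zero mean. The difference of two values of $U$ is, up to sign, the sum of $u$ over either of two complementary arcs of the cycle. So $\sup|U|$ is at most half the sum of $|u_s|$ over one period. Moreover, $\sum_sw_su_s=\sum_s(\partial w)_sU_s$.

Apply this $k$ times, starting from $u_s=q_{s,i}-1/n$, whose absolute values sum to at most $2P/n$ over a period. We get
$$\Big|\sum_sw_s(q_{s,i}-1/n)\Big|\le\frac2n(P/2)^k\|\partial^kw\|_1.$$
The claim follows from $\nabla F_s-\nabla f=\sum_i(q_{s,i}-1/n)(\nabla f_i-\nabla f)$. ∎

### C.2 A Lyapunov Inequality

Under both schedules, the following hold for $t>\tau$: equations (2) and (3), $W_j\le W$, and $0<\eta_{t+1}\le\eta_t\le W$. Also $LW\le1/12$.

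For $t\ge\tau$, define
$$\chi_t=2(P\delta_t)^r,\qquad\bar\zeta_t=\sum_sw_{t,s}\zeta_s,\qquad E_t=\chi_t^2\sigma_g^2+\|\bar\zeta_t\|^2,\qquad G_t=\|\nabla f(z_{t+1})\|^2.$$
The hypotheses of either theorem give $B\chi_t\le2/5$. To measure the lag of the buffers, let
$$\ell_t^{(j)}=\sum_sw_{t,s}^{(j)}\|x_s-z_{t+1}\|,\qquad h_t^{(j)}=\frac{(\ell_t^{(j)})^2}{j+2},\qquad H_t=\sum_{j=1}^r\Big(2-\frac{j-1}r\Big)W_jh_t^{(j)}.$$
With $\Lambda=\frac32(r+2)L^2$, the Lyapunov function is
$$\Phi_t=f(z_{t+1})-f^*+\Lambda H_t+2\Lambda W^2\eta_{t+1}\|D_t\|^2.$$

**Lemma C.3.** On every sample path and for every $t>\tau$,
$$\Phi_t-\Phi_{t-1}\le-\eta_t\Big(\frac{G_t}4+\frac{\|D_t\|^2}4+2L\Lambda H_t\Big)+\frac32\eta_tE_t.$$

*Proof.* **Bounding the error of $D_t$.** For $t\ge\tau$, write $e_t=D_t-\nabla f(z_{t+1})$ as
$$e_t=\sum_sw_{t,s}\big(\nabla F_s(x_s)-\nabla F_s(z_{t+1})\big)+\sum_sw_{t,s}\big(\nabla F_s(z_{t+1})-\nabla f(z_{t+1})\big)+\bar\zeta_t.$$
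The first sum has norm at most $L\ell_t^{(r)}$. By Lemmas C.1 and C.2 and Assumption 3, the second has squared norm at most $\chi_t^2(\sigma_g^2+B^2G_t)$. Since $3B^2\chi_t^2\le\frac12$,
$$\|e_t\|^2\le2\Lambda h_t^{(r)}+\tfrac12G_t+3E_t.\tag{5}$$

**Bounding the change in $f$.** Smoothness at the base point $z_{t+1}$ and (3) give
$$f(z_{t+1})-f(z_t)\le-\eta_t\langle\nabla f(z_{t+1}),D_t\rangle+\tfrac L2\eta_t^2\|D_t\|^2.$$
The inner product equals $\frac12(G_t+\|D_t\|^2-\|e_t\|^2)$. By (5) and $L\eta_t\le1/12$,
$$f(z_{t+1})-f(z_t)\le\eta_t\Big(-\frac{G_t}4-\frac{11}{24}\|D_t\|^2+\Lambda h_t^{(r)}+\frac32E_t\Big).\tag{6}$$

**Bounding the change in $H_t$.** Fix $1\le j\le r$ and write $\beta=\beta_t^{(j)}$. By (4), (3) and then (2),
$$\ell_t^{(j)}\le\beta\big(\ell_{t-1}^{(j)}+\eta_t\|D_t\|\big)+(1-\beta)\ell_t^{(j-1)}=\beta\ell_{t-1}^{(j)}+(1-\beta)\big(W_j\|D_t\|+\ell_t^{(j-1)}\big).$$
Square this, use convexity, and apply $(u+v)^2\le(j+2)\big(u^2+\frac{v^2}{j+1}\big)$. This yields
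$$h_t^{(j)}\le\beta h_{t-1}^{(j)}+(1-\beta)\big(W^2\|D_t\|^2+h_t^{(j-1)}\big).$$
By (2), this is equivalent to
$$W_j\big(h_t^{(j)}-h_{t-1}^{(j)}\big)\le\eta_t\big(W^2\|D_t\|^2+h_t^{(j-1)}-h_t^{(j)}\big).$$
Multiplying by $2-(j-1)/r$ and summing over $j$ gives
$$H_t-H_{t-1}\le\eta_t\Big(2rW^2\|D_t\|^2+2h_t^{(0)}-h_t^{(r)}-\frac1r\sum_{j=1}^rh_t^{(j)}\Big).$$
Here $\frac1r\sum_{j=1}^rh_t^{(j)}\ge H_t/(2rW)\ge2LH_t$. Also, by (3),
$$h_t^{(0)}=\tfrac12\|x_t-z_{t+1}\|^2\le W^2(\|D_{t-1}\|^2+\|D_t\|^2).$$
Therefore
$$H_t-H_{t-1}\le\eta_t\big((2r+2)W^2\|D_t\|^2+2W^2\|D_{t-1}\|^2-h_t^{(r)}-2LH_t\big).\tag{7}$$

**Combining the bounds.** Add (6), $\Lambda$ times (7), and the change in the last term of $\Phi_t$. The terms in $h_t^{(r)}$ and $\|D_{t-1}\|^2$ cancel. The coefficient of $\eta_t\|D_t\|^2$ is at most
$$-\tfrac{11}{24}+(2r+4)\Lambda W^2=-\tfrac{11}{24}+\tfrac3{16}\le-\tfrac14.\qquad∎$$

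## D Proof of Theorems 4.1 and 4.4 and Corollaries 4.2 and 4.5

We use two standard consequences of smoothness:
$$\|\nabla f(x)\|^2\le2L(f(x)-f^*),\qquad f(x')-f^*\le2(f(x)-f^*)+L\|x'-x\|^2.\tag{8}$$

### Proof of Theorem 4.1

The noise terms are orthogonal martingale differences, and $\sum_sw_{t,s}^2\le\delta_t$ by Lemma C.1. Thus
$$\mathbb EE_t\le\bar E_t:=4\sigma_g^2(2aP/t)^{2r}+2a\sigma_l^2/t.$$

**Bounding $\Phi_\tau$.** We have $x_s=x_0$ for $s\le\tau+1$. Lemmas C.1 and C.2 give
$$\|D_\tau\|\le\tfrac75\|\nabla f(x_0)\|+\chi_\tau\sigma_g+\|\bar\zeta_\tau\|,$$
so $\|D_\tau\|^2\le8L\Delta+4E_\tau$. Each $\ell_\tau^{(j)}$ equals $W_r\|D_\tau\|$, so $H_\tau\le rW^3\|D_\tau\|^2$. By (8),
$$\Phi_\tau\le2\Delta+\big(LW^2+(r+2)\Lambda W^3\big)\|D_\tau\|^2\le2\Delta+\frac{\|D_\tau\|^2}{64L}\le3\Delta+\frac{E_\tau}{16L}.$$

**Bounding $\Phi_t$.** The PL condition gives $G_t/4\ge\frac\mu2(f(z_{t+1})-f^*)$. We also have $2L\ge\mu/2$ and $\mu\Lambda W^3\le1/4$. So the bracket in Lemma C.3 is at least $\frac\mu2\Phi_t$. Since $\eta_t=8r/(\mu t)$,
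$$\Big(1+\frac{4r}t\Big)\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}+\frac rt\cdot\frac{12\bar E_t}\mu.$$
Let $U_t=(\tau/t)^{2r}\,\mathbb E\Phi_\tau+12\bar E_t/\mu$. For $t>\tau\ge6r$,
$$U_{t-1}\le(1-1/t)^{-2r}U_t\le(1+3r/t)U_t.$$
Induction now gives $\mathbb E\Phi_t\le U_t$ for all $t\ge\tau$.

**Returning to $x_{t+1}$.** By (5), $\|D_t\|^2\le3G_t+4\Lambda h_t^{(r)}+6E_t$. Using (8), $W_rh_t^{(r)}\le H_t$ and $LW\le1/12$, we obtain
$$f(x_{t+1})-f^*\le2(f(z_{t+1})-f^*)+LW_r^2\|D_t\|^2\le3\Phi_t+\frac{E_t}{24L}.$$
Finally, $(\tau/t)^{2r}\bar E_\tau\le\bar E_t$ and $\mu\le L$. Hence
$$\mathbb Ef(x_{t+1})-f^*\le9\Delta(\tau/t)^{2r}+37\bar E_t/\mu.\qquad∎$$

### Proof of Corollary 4.2

Part (a) is the case $m=1$, for which $a=O(\kappa)$.

In part (b), $(5B)^{1/r}\le e$, so $\tau=6aP$ is allowed. For $t\ge3\tau=O(\kappa Pr^2)$, the bound is at most $(9\Delta+148\sigma_g^2/\mu)e^{-2r}\le\varepsilon$. ∎

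### Proof of Theorem 4.4

Here $D_{-1}=0$ and $z_0=x_0$, so $\Phi_{-1}\le\Delta$. By (3), $\|\nabla f(x_{t+1})\|^2\le2(G_t+\|D_t\|^2)$. Summing Lemma C.3 and using $1/\eta\le12rL/\delta$ gives
$$T\bar{\mathcal G}_T\le\frac{96rL\Delta}\delta+48T(P\delta)^{2r}\sigma_g^2+12\sum_{t=0}^{T-1}\mathbb E\|\bar\zeta_t\|^2.\tag{9}$$

**Bounding $\bar\zeta_t$.** The rounds $s\ge0$ contribute a zero-mean vector with second moment at most $\delta\sigma_l^2$. The rounds $s<0$ contribute the deterministic vector $-\sum_sw'_s\nabla F_s(x_0)$, where $w'_s=w_{t,s}\mathbf 1_{s<0}$.

Let $M_t=\sum_sw'_s$. The formula for $w_t$ shows that $w'_{s-1}\ge(1-\delta)w'_s$ for all $s$. So the positive part of $\partial w'$ has sum at most $\delta M_t$. Since $\partial w'$ sums to zero, $\|\partial w'\|_1\le2\delta M_t$. Lemma C.2 with $k=1$ then bounds the norm of the deterministic vector by
$$M_t\big(\|\nabla f(x_0)\|+2P\delta\sigma_g\big).$$

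The number $M_t$ is the probability that a sum of $r$ geometric variables, each of mean $(1-\delta)/\delta$, exceeds $t$. Thus $\sum_{t\ge0}M_t^2\le\sum_{t\ge0}M_t\le r/\delta$, and
$$\sum_{t=0}^{T-1}\mathbb E\|\bar\zeta_t\|^2\le T\delta\sigma_l^2+\frac r\delta\big(4L\Delta+8P^2\delta^2\sigma_g^2\big).$$
Substituting in (9) proves the theorem. ∎

### Proof of Corollary 4.5

The second term in Theorem 4.4 equals $\varepsilon^2/3$. The first and third sum to at most $240rPL\Delta/(\theta T)\le2\varepsilon^2/3$. ∎

## E Proof of Theorem 5.1

Both lower bounds rest on the same conflict. A method that barely oscillates must give small coefficients to new gradients, and a method with small coefficients moves slowly.

Let $C_t=\sum_l|c_{t,l}|$. Unrolling (1) gives
$$x_t=x_0-\sum_{s<t}\Gamma(t,s)\,v_s^{(0)},\qquad|\Gamma(t,s)|\le\binom{t-s-1+m}m\le(t-s)^m,\tag{10}$$
because $|\Gamma|$ is largest when every $b$ equals one. Set $\Gamma(t,s)=0$ for $s\ge t$.

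Our instances have $x=(u,y)$, $y_0=0$, and
$$f_i(u,y)=\varphi(u)+\tfrac L2\|y\|^2+\langle\xi_i,y\rangle,\qquad\sum_i\xi_i=0,\qquad\|\xi_i\|\le\sigma_g.\tag{11}$$
They satisfy Assumption 3 with $B=0$. The coefficients of (1) are scalars, so $u_t$ and $y_t$ evolve separately.

Unless stated otherwise, $\xi_i=\sigma_g(\mathbf e_i-\mathbf 1/P)\in\mathbb R^P$, where $\mathbf e_i$ is the $i$-th basis vector. Put $Y_t=\max_{t-m\le s\le t+1}\|y_s\|$, with $y_s=0$ for $s<0$.

**Lemma E.1.** If $LY_t\le\sigma_g/(4r)$, then $C_t\le4r2^rY_t/\sigma_g$.

*Proof.* Consider only the $y$-coordinates. From (1), $\|v_s^{(j-1)}\|\le\|v_s^{(j)}\|+\|v_{s-1}^{(j)}\|$ and $v_s^{(m)}=y_s-y_{s+1}$. Hence $\|v_t^{(0)}\|\le2^rY_t$.

Let $i_s$ be the client of round $s$, and let $S=\sum_lc_{t,l}\,\xi_{i_{t-l}}$. Then $\|S\|\le2^rY_t+LY_tC_t$.

By our assumption on $P$, the clients with nonzero coefficients in $S$ are distinct, and some client $i'$ is not among them. For such a coefficient, coordinates $i_{t-l}$ and $i'$ of $S$ differ by $\sigma_gc_{t,l}$. Therefore
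$$\sigma_gC_t\le2r\|S\|\le2r2^rY_t+\sigma_gC_t/2.\qquad∎$$

### Proof of Theorem 5.1

Take $\varphi(u)=\lambda u^2/2$ with $\lambda\in[\mu,L]$, and $u_0=\sqrt{2\Delta/L}$. These instances are admissible and $\mu$-strongly convex. We have $u_t=u_0\pi_t(\lambda)$ for polynomials $\pi_t$ with $\pi_t(0)=1$.

Suppose that $f(x_t)-f^*=o(t^{-2r})$ for every $\lambda\in[\mu,L]$. Then $Y_t=o(t^{-r})$, so $C_t=o(t^{-r})$ by Lemma E.1. That lemma uses (1) only in the last $m+1$ rounds, so a finite warm-up does not affect this step.

**Bounding $\pi_t$ on an interval.** The closed sets
$$\{\lambda\in[\mu,L]:|\pi_t(\lambda)|\le kt^{-r}\text{ for all }t\ge1\},\qquad k=1,2,\dots,$$
cover $[\mu,L]$. By Baire's theorem, one of them contains an interval $J=[\lambda_0-h,\lambda_0+h]$ with $h>0$. So $\max_J|\pi_t|=O(t^{-r})$.

**Bounding $\pi_t$ on a disk.** Fix $R>0$, and let $Q_t$ be the maximum of $|\pi_s(\lambda)|$ over $s\le t$ and complex $|\lambda|\le R$. Choose $s_0\ge1$ after the warm-up such that $RC_s\le s^{-r}/2$ for $s\ge s_0$.

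Unroll (1) from round $s_0$ as in (10). The state at that round contributes $O(t^m)$. So there is a constant $K_0$ with
$$Q_t\le K_0t^m+\frac{t^m}2\sum_{s_0\le s<t}s^{-r}Q_s\qquad(t\ge s_0).$$
Induction gives $Q_t\le2K_0t^r$.

**Combining the bounds.** Let $\phi_t(\omega)=\pi_t\big(\lambda_0+h(\omega+\omega^{-1})/2\big)$, which is analytic for $\omega\ne0$. Since $J\subset(0,\infty)$, some real $\omega_0<-1$ corresponds to $\lambda=0$.

On $|\omega|=1$ we have $|\phi_t|=O(t^{-r})$. On $|\omega|=|\omega_0|^3$ we have $|\phi_t|=O(t^r)$. Hadamard's three-circles theorem gives
$$1=|\phi_t(\omega_0)|=O\big(t^{-2r/3}\,t^{r/3}\big)\to0,$$
a contradiction. ∎

## F Proof of Theorem 5.2

### F.1 The Hard Instance

Let $\operatorname{prog}_\alpha(u)$ be the largest index $j$ with $|u_j|>\alpha$, or $0$ if there is none. We use the function of Carmon et al. (2020), with the constants of Arjevani et al. (2023, Lemma 2). For every $N$ there is $\psi:\mathbb R^N\to\mathbb R$ such that:

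1. $\psi(0)-\inf\psi\le12N$.
2. $\nabla\psi$ is $152$-Lipschitz, and $\|\nabla\psi(u)\|_\infty\le23$ for all $u$.
3. $\operatorname{prog}_0(\nabla\psi(u))\le\operatorname{prog}_{1/2}(u)+1$.
4. If $\operatorname{prog}_1(u)<N$, then $\|\nabla\psi(u)\|>1$.

In (11), take $\varphi(u)=\varepsilon R\,\psi(u/R)$ with $R=152\varepsilon/L$, and $u_0=0$. By properties 1 and 2, the instance is admissible.

Assume $\bar{\mathcal G}_T\le\varepsilon^2$. Then
$$\sum_{t\le T}L^2\|y_t\|^2\le T\varepsilon^2.\tag{12}$$

Let $t_j$ be the first $t$ with $\operatorname{prog}_{1/2}(u_t/R)\ge j$, so that $t_0=0$. By property 4, $t_N\le T$.

By property 3, every gradient observed before round $t_{j-1}$ vanishes in coordinates $j,\dots,N$. One of these coordinates of $u_{t_j}$ exceeds $R/2$ in absolute value. Hence $t_j>t_{j-1}$, and (10) with property 2 gives
$$L\sum_{t_{j-1}\le s<t_j}|\Gamma(t_j,s)|\,C_s\ge\frac{LR}{46\varepsilon}\ge1.\tag{13}$$

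**Lemma F.1.** Cut the rounds into consecutive blocks of length $k$, and designate some blocks contained in $[0,T)$ as good. Suppose each good block $I$ has a number $\rho_I\in[0,1)$ such that
$$L\sum_{s\in I}|\Gamma(t,s)|\,C_s\le\rho_IK^m\tag{14}$$
whenever round $t-1$ lies in the first $K$ blocks starting from $I$. Let $T_{\rm bad}$ count the rounds of $[0,T)$ outside good blocks. Then
$$N\le T_{\rm bad}+2\,(T/k)^{m/r}\Big(\sum_{I\text{ good}}\rho_I\Big)^{1/r}.$$

*Proof.* The $N$ intervals $[t_{j-1},t_j)$ are disjoint, so at most $T_{\rm bad}$ of them contain a round outside the good blocks.

Consider any other interval. Suppose it meets $K_j$ blocks, whose $\rho$-values sum to $S_j$. By (13) and (14), $1\le K_j^mS_j$. Since each $\rho_I<1$, this forces $K_j\ge2$. The interval therefore contains the first or last round of every block it meets, so each block meets at most two such intervals.

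It follows that $\sum K_j\le2T/k$ and $\sum S_j\le2\sum_I\rho_I$. The number of these intervals is at most $\sum K_j^{m/r}S_j^{1/r}$, and Hölder's inequality finishes the proof. ∎

### F.2 Proof of Part (a)

Take $k=1$ and $\rho_t=4r2^rLY_t/\sigma_g$. Call round $t$ good if $\rho_t<1$. Lemma E.1 and (10) give (14).

Each $y_s$ appears in at most $r+1$ of the maxima $Y_t$. By (12),
$$\sum_{t<T}\rho_t^2\le T\omega^2,\qquad\omega=4r2^r\sqrt{r+1}\;\frac\varepsilon{\sigma_g}\le12^r\frac\varepsilon{\sigma_g}.$$
Hence $T_{\rm bad}\le T\min\{1,\omega^2\}\le T\omega^{1/r}$ and $\sum_{t<T}\rho_t\le T\omega$. Lemma F.1 gives
$$N\le3T\omega^{1/r}\le36\,T(\varepsilon/\sigma_g)^{1/r}.\qquad∎$$

### F.3 Proof of Part (b)

For $P<18$, the claim follows from part (a). Let $P\ge18$ and $k=\lfloor P/18\rfloor$. In (11), now take
$$\xi_i=\sigma_g\big(\cos(2\pi i/P),\,\sin(2\pi i/P)\big),$$
with the clients visited in increasing order. Write the method as $v_s=b_sv_{s-1}+c_sg_s$, with $b_s\in[0,1]$ and $c_s\ge0$.

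Let $I_l=[lk,(l+1)k)$. The *window* of $I_l$ is $I_{l-3}\cup\dots\cup I_{l+2}$. Call $I_l$ good if its window lies in $[0,T)$ and $L\|y_s\|<\sigma_g/40$ throughout the window.

For a good block, let $s_1$, $s_2$ and $s_3$ minimize $\|y_s\|$ over $I_{l-3}$, $I_{l-1}$ and $I_{l+2}$ respectively. Let $Y$ be the largest of these three minima, and set $\rho_l=40LY/\sigma_g<1$.

**Verifying (14).** The window has at most $P/3$ rounds. So there is a unit vector $\mathbf e$ in the $y$-plane with $\langle\xi_{i_s},\mathbf e\rangle\ge\sigma_g/2$ throughout it. On the window, $p_s=\langle y_s-y_{s+1},\mathbf e\rangle$ therefore satisfies
$$p_s\ge b_sp_{s-1}+c_s\sigma_g/4.\tag{15}$$

Let $p^-=\max\{0,-p_{s_2-1}\}$. By (15), $p_s<0$ implies $p_{s-1}\le p_s$. So if $p^->0$, then $p_s\le-p^-$ on $[s_1,s_2)$. This interval has at least $k$ rounds, and the sum of $p_s$ over it is at least $-2Y$. Thus $kp^-\le2Y$.

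Define $\tilde p_s=b_s\tilde p_{s-1}+c_s\mathbf 1_{s\in I_l}$, starting from zero. Induction in (15) gives
$$p_s\ge-p^-+\sigma_g\tilde p_s/4\qquad\text{on }[s_2,s_3).$$
This interval contains $I_l\cup I_{l+1}$ and has at most $4k$ rounds. Summing over it,
$$\frac{\sigma_g}4\sum_{s\in I_l\cup I_{l+1}}\tilde p_s\le2Y+4kp^-\le10Y.$$
The sequence $\tilde p$ is nonnegative, and it is non-increasing after $I_l$. So its sum over any one block is at most $\rho_l/L$. Since $\sum_{s\in I_l}\Gamma(t,s)c_s=\sum_{s<t}\tilde p_s$, inequality (14) holds with $m=1$.

**Counting the rounds.** A block minimum is at most the block average, and each block is used in at most three of the numbers $\rho_l$. By (12),
$$\sum_l\rho_l\le\frac{120\,T\varepsilon}{k\sigma_g}.$$

Also by (12), at most $1600T\varepsilon^2/\sigma_g^2$ rounds have $L\|y_s\|\ge\sigma_g/40$, and each lies in at most six windows. The two ends of $[0,T)$ account for at most $6k$ further rounds. Lemma F.1 therefore gives
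$$N\le6k+9600\,kT\frac{\varepsilon^2}{\sigma_g^2}+22\,\frac Tk\sqrt{\frac\varepsilon{\sigma_g}}.$$

We have $6k\le P/3\le N/3$ and $(\varepsilon/\sigma_g)^{3/2}\le P^{-2}\le(18k)^{-2}$. Hence
$$\tfrac23N\le52\,\frac Tk\sqrt{\frac{\varepsilon}{\sigma_g}}.$$
Since $k\ge P/36$, the claim follows. ∎
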